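# The Exact Revenue Loss of Uniform Interference Pricing with User Removal in Dense Femtocell Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—A macrocell base station (MBS) that sells its interference margin to $N$ femtocell users can give each user its own price, or use one price tuned from the aggregate interference. This paper determines the cost of the second choice in the single-band Stackelberg model of Kang, Zhang and Motani, for mutual interference of any strength. Let $\kappa$ be the largest ratio between the two normalized couplings of a pair of users. If the MBS knows the channel gains and may remove users before it sets the price, the worst-case ratio of non-uniform to uniform revenue is exactly

$$1+(N-1)\,\frac{1-\kappa^{-1/(N-1)}}{1-\kappa^{-1}} .$$

This ratio equals 2 for $\kappa=1$ and never exceeds $2+\ln\kappa$. The guarantee holds at every equilibrium that uses the whole margin. A possibly different set of admitted users loses at most a factor $4+2\ln\kappa$ in weighted sum-rate, and this order is optimal. Both guarantees extend to the long-run averages of a gradient-type bargaining algorithm, whether or not it converges. If no user may be removed and the MBS obtains its best equilibrium, the worst-case revenue ratio is exactly $9/4$ over networks with $\kappa=1$, and at least $\kappa^{N-1}$ for $\kappa>1$. The main tool is a sharp non-symmetric version of an inequality of Leinster and Meckes.

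**Index Terms**—Femtocell networks, Stackelberg game, interference pricing, price discrimination, admission control, sum-rate maximization.

## I. Introduction

Femtocells that reuse the band of a macrocell must keep their total interference at the **macrocell base station** (MBS) below a margin. In [1], Kang, Zhang and Motani proposed that the MBS enforce this margin by selling it. Under *non-uniform pricing*, each user has its own price. Under *uniform pricing*, there is a single price, which the MBS can adjust by measuring only the aggregate interference. For femtocells that do not interfere with each other, they solved both schemes in closed form. They showed that the first maximizes revenue and the second maximizes sum-rate. For dense deployments, they bounded the revenue by replacing the mutual interference with a constant, and noted that their bargaining algorithm has no convergence guarantee. The basic design question was thus left open: how much is lost by using one price in a dense network?

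Dense networks have since been studied mainly through algorithms. In [2], the non-uniform problem was rewritten in terms of transmit powers, and algorithms for both schemes were proposed and evaluated by simulation. In [3], distributed pricing was analyzed under a P-matrix condition, which restricts the mutual interference. The value of price discrimination has been bounded in other markets, including networks with positive externalities and quadratic utilities [4] and independent segments with concave profits [5]. Simple power rules have also been compared with optimal ones. In [6], on-off power control was shown to maximize the sum-rate of two links. In [7], power rules based on link length were analyzed under geometric path loss. To our knowledge, no bound on the loss of uniform interference pricing was known for strong mutual interference.

The closest mathematical results come from other fields. The revenue turns out to be a sum of ratios of the form $\sum_i x_i/(\mathbf B\mathbf x)_i$. For symmetric $\mathbf B$, Leinster and Meckes [8] showed that the maximum of this sum is the value of a quadratic program of Motzkin–Straus type [9]. Their theorem requires symmetry. For directed graphs, the sum was bounded in [10] in terms of acyclic subgraphs or of the smallest coordinate of $\mathbf x$. We need a bound in terms of the asymmetry of $\mathbf B$ alone, and we find the best one.

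This paper makes the following contributions.

- When users may be removed, we find the exact worst-case revenue loss of uniform pricing for every number of users $N$ and every asymmetry $\kappa$. No assumption is made on the strength of the interference, the noise or the margin. The upper bound holds for the worst equilibrium that uses the whole margin, and the matching lower bound holds for the best equilibrium.
- In the same setting, we show that the worst-case loss in weighted sum-rate is $\Theta(1+\ln\kappa)$. At high signal-to-interference-plus-noise ratio (SINR) and fixed $\kappa$, it is exactly 2.
- We give a bargaining algorithm whose time averages attain the multiplicative guarantees on the admitted sets. Neither uniqueness of the equilibrium nor convergence is needed.
- We show that removal is essential. Without it, the worst-case revenue loss at the best equilibrium is 2 in sparse networks and $9/4$ in symmetric dense networks. For every $\kappa>1$ it is at least exponential in $N$.

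Sections II and III give the model and the problem. Sections IV and V treat uniform pricing with and without user removal. Section VI evaluates the bounds, and Section VII concludes. The longer proofs are in the appendix.

## II. System Model

We use the uplink model of [1], with one frequency band and no peak-power limits. There are $N\ge2$ users, each transmitting to its own home base station. User $i$ has power $p_i\ge0$, direct gain $h_{i,i}>0$, gain $g_i>0$ to the MBS, and value $\lambda_i>0$ per unit of rate. The gain from user $j$ to the receiver of user $i$ is $h_{i,j}\ge0$. The noise power is $\sigma^2>0$, and the MBS tolerates a total interference $Q>0$.

Let $x_i=g_ip_i$ be the interference that user $i$ causes at the MBS. Define

$$n_i=\frac{g_i\sigma^2}{\lambda_ih_{i,i}},\qquad A_{ij}=\frac{g_ih_{i,j}}{\lambda_ih_{i,i}\,g_j}\quad(j\ne i),\qquad A_{ii}=0,\qquad \mathbf B=\mathbf A+\operatorname{diag}(1/\lambda_i),$$

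and

$$J_i(\mathbf x)=n_i+(\mathbf A\mathbf x)_i,\qquad c_i(\mathbf x)=n_i+(\mathbf B\mathbf x)_i .$$

The SINR of user $i$ is then $\gamma_i=x_i/(\lambda_iJ_i)$, so that $1+\gamma_i=c_i/J_i$.

All positive $\lambda_i,n_i$ and all non-negative $\mathbf A$ with zero diagonal arise from some network: take $g_i=1$, $h_{i,i}=\sigma^2/(\lambda_in_i)$ and $h_{i,j}=\lambda_ih_{i,i}A_{ij}$. Examples are therefore given in normalized form.

*Definition 2.1:* The *asymmetry* of a non-negative square matrix $\mathbf M$ is the least $\kappa\ge1$ such that $M_{ij}\le\kappa M_{ji}$ for all $i,j$. It is $\infty$ if no such number exists. The asymmetry of a network is that of $\mathbf A$, or equivalently that of $\mathbf B$.

For two users that interfere,

$$\frac{A_{ij}}{A_{ji}}=\frac{h_{i,j}}{h_{j,i}}\cdot\frac{\lambda_jh_{j,j}/g_j^2}{\lambda_ih_{i,i}/g_i^2}. \tag{1}$$

Multiplying all cross gains by a positive constant leaves the asymmetry unchanged. We call a network *symmetric* if its asymmetry is 1, and *sparse* if $\mathbf A=\mathbf 0$.

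**Notation:** Logarithms are natural, and $(\cdot)^+=\max(\cdot,0)$. The matrix $\widehat{\mathbf M}$ has entries $\max(M_{ij},M_{ji})$. We set $C_0(\kappa)=0$ and

$$C_m(\kappa)=m\,\frac{1-\kappa^{-1/m}}{1-\kappa^{-1}}\quad(m\ge1),\qquad C(\kappa)=\lim_{m\to\infty}C_m(\kappa)=\frac{\kappa\ln\kappa}{\kappa-1}\le1+\ln\kappa .$$

The limiting values are $C_m(1)=C(1)=1$ and $C_m(\infty)=m$ for $m\ge1$. The sequence $C_0,C_1,C_2,\ldots$ is non-decreasing and concave, because the function $m\mapsto m(1-e^{-L/m})$ has these properties for every $L>0$.

## III. Problem Formulation

### A. Non-Uniform Pricing

At price $\mu_i$, user $i$ maximizes $\lambda_i\ln(1+\gamma_i)-\mu_ix_i$. This utility is concave in $x_i$, with derivative $1/c_i-\mu_i$. Hence $\mathbf x\succeq\mathbf 0$ is a Nash equilibrium if and only if, for every $i$,

$$c_i(\mathbf x)\ge1/\mu_i,\quad\text{with equality if }x_i>0. \tag{2}$$

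User $i$ is *active* if $x_i>0$. At an equilibrium it pays $x_i/c_i(\mathbf x)$. Conversely, every $\mathbf x$ is an equilibrium for the prices $\mu_i=1/c_i(\mathbf x)$. As in [2], the largest revenue that any prices can produce at any equilibrium is therefore the value of the following problem.

*Problem 3.1:*

$$R^*=\max_{\mathbf x\succeq\mathbf 0,\ \mathbf 1^T\mathbf x\le Q}R(\mathbf x),\qquad R(\mathbf x)=\sum_i\frac{x_i}{c_i(\mathbf x)} .$$

The second benchmark is the best weighted sum-rate under centralized power control.

*Problem 3.2:*

$$W^*=\max_{\mathbf x\succeq\mathbf 0,\ \mathbf 1^T\mathbf x\le Q}W(\mathbf x),\qquad W(\mathbf x)=\sum_i\lambda_i\ln(1+\gamma_i).$$

### B. Uniform Pricing

The non-uniform scheme of [1] removes some users by charging them an infinite price. We study uniform pricing both with and without this option.

*Definition 3.1:* Let $S$ be a non-empty set of admitted users. A *uniform equilibrium on $S$* is a pair $(\mu,\mathbf x)$ such that $\mu>0$, the vector $\mathbf x\succeq\mathbf 0$ vanishes outside $S$, and (2) holds with $\mu_i=\mu$ for all $i\in S$. It is *feasible* if $\mathbf 1^T\mathbf x\le Q$, and *clearing* if $\mathbf 1^T\mathbf x=Q$.

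The clearing equilibria are the resting points of the bargaining algorithm of [1]. There may be several, but there is always at least one. To see this, let $\Delta_S$ be the simplex of non-negative vectors supported in $S$ with sum $Q$. By Brouwer's theorem, the map sending $\mathbf x$ to the projection of $\mathbf x-\mathbf c(\mathbf x)$ onto $\Delta_S$ has a fixed point. At that point the active users have the smallest $c_i$ in $S$, which gives (2).

## IV. Uniform Pricing with User Removal

We first give a condition under which all clearing equilibria on a set perform well. We then show that a set meeting this condition always exists.

### A. Certificates

*Definition 4.1:* Let $\mathbf M$ be $\mathbf A$ or $\mathbf B$. A non-zero vector $\mathbf u\succeq\mathbf 0$ is an *$\mathbf M$-certificate* if

$$(\mathbf M^T\mathbf u)_j+\mathbf n^T\mathbf u/Q\le1\quad\text{whenever }u_j>0 .$$

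The certificates, together with $\mathbf 0$, form a compact set. Let $S$ be the support of a certificate. Multiplying its inequalities by $x_j$ and adding gives

$$\sum_iu_i\big(n_i+(\mathbf M\mathbf x)_i\big)\le Q\quad\text{for all }\mathbf x\in\Delta_S. \tag{3}$$

Also, for any non-zero $\mathbf u\succeq\mathbf 0$,

$$(\widehat{\mathbf M}\mathbf u)_j\le1\text{ whenever }u_j>0\quad\Longrightarrow\quad\frac{\mathbf u}{1+\mathbf n^T\mathbf u/Q}\text{ is an }\mathbf M\text{-certificate}. \tag{4}$$

The next lemma is a deviation argument of the kind used in price-of-anarchy proofs [11]. Write $H(\mathbf u)=\sum_i\lambda_i\ln(1+u_i/\lambda_i)$.

*Lemma 4.1:* Let $(\mu,\mathbf x)$ be a clearing equilibrium on the support of $\mathbf u$. If $\mathbf u$ is a $\mathbf B$-certificate, then $\mu Q\ge\mathbf 1^T\mathbf u$. If $\mathbf u$ is an $\mathbf A$-certificate, then $W(\mathbf x)\ge H(\mathbf u)$.

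*Proof:* The first claim follows by putting $c_i\ge1/\mu$ into (3). For the second, no admitted user gains by switching from $x_i$ to $u_iJ_i(\mathbf x)$. Adding these inequalities gives

$$W(\mathbf x)-\mu Q\ge H(\mathbf u)-\mu\sum_iu_iJ_i(\mathbf x), \tag{5}$$

which holds for any $\mathbf u\succeq\mathbf 0$ supported on the admitted set. For a certificate, the last sum is at most $Q$ by (3). ∎

### B. Revenue

By (4), certificates can be built from the symmetric matrix $\widehat{\mathbf B}$. Its entries can be $\kappa$ times those of $\mathbf B$, but the following weighting reduces the cost of this replacement to about $\ln\kappa$. Randomly shifting a geometric scale is a standard device. The exponential sawtooth is chosen here because its autocorrelation matches the worst pair of couplings exactly.

*Lemma 4.2:* Let $1<\kappa<\infty$, $L=\ln\kappa$ and $\delta=1-1/\kappa$. Let $\varphi$ be the $L$-periodic function with $\varphi(r)=e^{-r}$ on $[0,L)$. Let $\mathbf M$ be non-negative with asymmetry at most $\kappa$, and let $\mathbf x,\mathbf w$ be positive vectors. Put $r_i=\ln(x_i/w_i)$ and $u_i(\theta)=w_i\varphi(r_i-\theta)$. Then $\int_0^Lu_i\,d\theta=\delta w_i$, and

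$$\int_0^L\mathbf u^T\widehat{\mathbf M}\mathbf u\,d\theta\le\delta\sum_i\frac{w_i^2(\mathbf M\mathbf x)_i}{x_i}-\frac{\delta^2}2\sum_iM_{ii}w_i^2 . \tag{6}$$

This leads to the central inequality. Its case $\kappa=1$ is contained in [8].

*Proposition 4.1:* Let $\mathbf M$ be a non-negative $m\times m$ matrix with positive diagonal and asymmetry at most $\kappa\in[1,\infty]$. For every positive vector $\mathbf x$,

$$\sum_{i=1}^m\frac{x_i}{(\mathbf M\mathbf x)_i}\le C_m(\kappa)\,\max_{\mathbf u\succeq\mathbf 0}\big(2\cdot\mathbf 1^T\mathbf u-\mathbf u^T\widehat{\mathbf M}\mathbf u\big).$$

*Proof:* The lemma and the proposition are proved in Part A of the appendix. ∎

Taking the noise and the margin into account gives the main result.

**Theorem 4.1:** Let $N\ge2$, $\kappa\in[1,\infty]$ and $G_N(\kappa)=1+C_{N-1}(\kappa)$.

(a) Every network with $N$ users and asymmetry at most $\kappa$ has a set $S$ on which every clearing equilibrium earns at least $R^*/G_N(\kappa)$.

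(b) For every positive $G<G_N(\kappa)$, there is such a network in which every feasible uniform equilibrium, on every set, earns less than $R^*/G$.

*Proof:* See Part B of the appendix. ∎

*Remark:* The set $S$ depends on all the channel gains, and we do not claim an efficient way to find it. Both pricing problems contain a hard selection problem. If $\mathbf B$ is the identity plus the adjacency matrix of a graph and $\mathbf n\to\mathbf 0$, both optimal revenues tend to the independence number, by Proposition 4.1 and [9]. The theorem says that once the users are well selected, individual prices add at most the factor $G_N(\kappa)$.

### C. Sum-Rate

In sparse networks, uniform pricing maximizes the sum-rate [1, Proposition 4.4]. The next theorem shows how much of this survives in dense networks.

**Theorem 4.2:** Let $1\le\kappa<\infty$, and consider networks of any size with asymmetry at most $\kappa$.

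(a) Each such network has a set on which every clearing equilibrium satisfies
$$W(\mathbf x)\ge\frac{W^*}{2+2C(\kappa)} .$$

(b) Each such network has a set on which every clearing equilibrium satisfies
$$W(\mathbf x)\ge\tfrac12W^*-\big(1+\tfrac12\ln\kappa\big)\sum_i\lambda_i .$$

(c) Even for the best feasible uniform equilibrium on the best set, the divisor in (a) cannot be reduced below $\max\{2,\ 6C(\kappa)/\pi^2\}$. The factor $\frac12$ in front of $W^*$ in (b) cannot be increased, whatever function of $\kappa$ multiplies $\sum_i\lambda_i$.

*Proof:* See Part C of the appendix. ∎

### D. Distributed Bargaining

Under strong interference, the users need not reach an equilibrium. However, (3) is linear in $\mathbf x$, so it also controls time averages. We use this in a gradient version of the bargaining algorithm of [1].

*Algorithm 4.1: Gradient Price Bargaining*

- *Step 1:* Fix an admitted set $S$, a step size $\epsilon>0$ and any $\mathbf x^0\in\Delta_S$.
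- *Step 2:* In round $k$, each user $i\in S$ obtains $c_i(\mathbf x^k)$ from the total power at its own receiver. It answers a trial price $\mu$ with the interference level $\big(x_i^k+\epsilon\,(1/c_i(\mathbf x^k)-\mu)\big)^+$.
- *Step 3:* The MBS chooses the price $\mu_k$ at which these answers add up to $Q$. The answers form $\mathbf x^{k+1}$, and the MBS collects $\mu_kQ$. Return to Step 2.

The total in Step 3 is continuous and non-increasing in $\mu$. It exceeds $Q$ at $\mu=0$ and vanishes for large $\mu$. Thus $\mu_k>0$ can be located by bisection on the aggregate interference. We take this step to be exact.

**Theorem 4.3:** Run Algorithm 4.1 for $T$ rounds with $\epsilon=Q/(D\sqrt T)$, where $D^2=\sum_{i\in S}n_i^{-2}$. On the set constructed for Theorem 4.1(a),

$$\frac1T\sum_{k=0}^{T-1}\mu_kQ\ge\frac{R^*}{G_N(\kappa)}-\frac{QD}{\sqrt T}.$$

On the set constructed for Theorem 4.2(a),

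$$\frac1T\sum_{k=0}^{T-1}W(\mathbf x^k)\ge\frac{W^*}{2+2C(\kappa)}-\frac{3QD}{2\sqrt T}.$$

*Proof:* See Part D of the appendix. ∎

## V. Uniform Pricing without User Removal

Suppose now that the price must be offered to everyone, as in the uniform scheme of [1]. Let $R^{\rm u}$ and $W^{\rm u}$ be the largest revenue and the largest weighted sum-rate among feasible uniform equilibria on the set of all users.

**Theorem 5.1:**

(a) The supremum of $R^*/R^{\rm u}$ over sparse networks is $2$.

(b) The supremum of $R^*/R^{\rm u}$ over symmetric networks is $9/4$. It is approached with three users.

(c) Let $1<\kappa<\infty$. Over networks with $N$ users and asymmetry at most $\kappa$, the suprema of $R^*/R^{\rm u}$ and $W^*/W^{\rm u}$ are at least $\kappa^{N-1}$. This holds even among networks with a unique equilibrium at every uniform price.

*Proof:* See Part E of the appendix. ∎

For any fixed $1<\kappa<\infty$, the option of removing users therefore turns an exponential loss into a bounded one.

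## VI. Numerical Results

The table lists the exact worst-case ratio $G_N(\kappa)$ of Theorem 4.1.

| Asymmetry $\kappa$ | $N=2$ | $N=3$ | $N=11$ | $N\to\infty$ |
|---|---|---|---|---|
| $1$ | 2 | 2 | 2 | 2 |
| $2$ | 2 | 2.17 | 2.34 | 2.39 |
| $10$ | 2 | 2.52 | 3.29 | 3.56 |
| $100$ | 2 | 2.82 | 4.73 | 5.65 |
| $1000$ | 2 | 2.94 | 5.99 | 7.91 |
| $\infty$ | 2 | 3 | 11 | $\infty$ |

For example, with eleven users and an asymmetry of 3 dB, one price with removal loses at most a factor 2.34. Without removal, the loss can approach $2^{10}$.

Fading enters only through $\ln\kappa$. Suppose each gain is its mean times a unit exponential variable, and the mean gains have asymmetry $\kappa_0$. With probability $1-O(1/N)$, all the fading factors lie in $[N^{-3},N]$. Then (1) gives $\kappa\le\kappa_0N^{16}$, so both losses with removal are $O(\ln(\kappa_0N))$.

## VII. Conclusion

When the MBS may select its users, the worst-case cost of a single interference price is governed by the asymmetry of the mutual interference, however strong that interference is. We determined this cost exactly for revenue and up to a constant factor for weighted sum-rate. The guarantees cover all clearing equilibria and the time averages of a bargaining algorithm. The exact sum-rate constant remains open. For symmetric networks it lies between 2 and 4.

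## Appendix

### A. Proofs of Lemma 4.2 and Proposition 4.1

*Proof of Lemma 4.2:* The first claim follows from $\int_0^L\varphi=\delta$. Let $K(s)=\int_0^L\varphi(\theta)\varphi(\theta+s)\,d\theta$, an even $L$-periodic function. For $0\le s\le L$,

$$K(s)=\int_0^{L-s}e^{-2\theta-s}d\theta+\int_{L-s}^Le^{-2\theta-s+L}d\theta=\frac\delta2\Big(e^{-s}+\frac{e^s}\kappa\Big).$$

For $s>L$ the last expression is an upper bound on $K(s)$. Indeed, it increases on $[L,\infty)$, and $K(s)\le K(0)=K(L)$.

Take $i\ne j$ and $s=|r_i-r_j|$. One of $M_{ij},M_{ji}$ equals $\widehat M_{ij}$, and the other is at least $\widehat M_{ij}/\kappa$. Since $e^{-s}+e^s/\kappa\le e^s+e^{-s}/\kappa$, we get

$$2\widehat M_{ij}K(s)\le\delta\big(M_{ij}e^{r_j-r_i}+M_{ji}e^{r_i-r_j}\big).$$

Multiply by $w_iw_j$, note that $w_iw_je^{r_j-r_i}=w_i^2x_j/x_i$, and add over unordered pairs. The diagonal terms are $M_{ii}w_i^2K(0)$, where $K(0)=\delta-\delta^2/2$. This proves (6). ∎

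*Proof of Proposition 4.1:* Let $V$ be the maximum in the statement. Put $w_i=x_i/(\mathbf M\mathbf x)_i$ and $X=\sum_iw_i$. Optimizing over multiples of a vector shows that

$$(\mathbf 1^T\mathbf u)^2\le V\,\mathbf u^T\widehat{\mathbf M}\mathbf u\quad\text{for all }\mathbf u\succeq\mathbf 0. \tag{7}$$

In particular, $M_{ii}\ge1/V$. Thus $X\le\sum_i1/M_{ii}\le mV$, which settles $\kappa=\infty$.

If $\mathbf M$ is symmetric, the inequality $2z_iz_j\le z_i^2x_j/x_i+z_j^2x_i/x_j$ gives, for every $\mathbf z$,

$$\mathbf z^T\mathbf M\mathbf z\le\sum_iz_i^2(\mathbf M\mathbf x)_i/x_i . \tag{8}$$

Taking $\mathbf z=\mathbf w$ and using (7) gives $X^2\le VX$, which settles $\kappa=1$.

Now let $1<\kappa<\infty$. Take $\mathbf u(\theta)$ from Lemma 4.2 and put $F(\theta)=\mathbf 1^T\mathbf u(\theta)$. Then $\int_0^LF=\delta X$. By (6), (7), $VM_{ii}\ge1$ and $\sum_iw_i^2\ge X^2/m$,

$$\int_0^LF^2\le\delta VX-\frac{\delta^2X^2}{2m}.$$

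The points $r_i$ cut the circle of length $L$ into at most $m$ arcs. On each arc, $F$ is a constant multiple of $e^\theta$. Hence, on an arc of length $\ell$,

$$\Big(\int F\Big)^2=2\tanh(\ell/2)\int F^2 .$$

Put $\tau=\tanh(L/2m)$. The Cauchy–Schwarz inequality over the arcs and the concavity of $\tanh$ on $[0,\infty)$ give

$$\delta^2X^2\le2m\tau\int_0^LF^2\le2m\tau\delta VX-\tau\delta^2X^2 .$$

Therefore $\delta X\le mV\cdot\frac{2\tau}{1+\tau}=mV(1-e^{-L/m})$, as required. ∎

### B. Proof of Theorem 4.1

*Proof of (a):* Let $U>0$ be the largest value of $\mathbf 1^T\mathbf u$ over $\mathbf B$-certificates, and let $S$ be the support of a maximizer. By Lemma 4.1, it suffices to show that $R^*\le(1+C_{N-1})U$.

Put $\mu=U/Q$. Let $\mathbf x$ solve Problem 3.1, and write $c_i=c_i(\mathbf x)$ and $y_i=x_i/c_i$. The vector whose only non-zero entry is $u_i=1/(B_{ii}+n_i/Q)$ is a certificate. Hence

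$$y_i\le\frac{x_i}{n_i+B_{ii}x_i}\le\frac1{B_{ii}+n_i/Q}\le U. \tag{9}$$

*Step 1.* We claim that

$$P(\mathbf u):=2\sum_i(1-\mu n_i)u_i-\mathbf u^T\widehat{\mathbf B}\mathbf u\le U\quad\text{for all }\mathbf u\succeq\mathbf 0. \tag{10}$$

A maximizer $\mathbf u$ exists because $\widehat{\mathbf B}$ is non-negative with positive diagonal. We may assume it is non-zero. On its support, $(\widehat{\mathbf B}\mathbf u)_j=1-\mu n_j\le1$. It follows that $P(\mathbf u)=\mathbf 1^T\mathbf u-\mu\,\mathbf n^T\mathbf u$. By (4),

$$\mathbf 1^T\mathbf u\le U(1+\mathbf n^T\mathbf u/Q)=U+\mu\,\mathbf n^T\mathbf u,$$

which proves (10).

*Step 2.* We claim that every set $I$ of active users satisfies

$$\sum_{i\in I}y_i\min\{1,\,2-2\mu c_i\}\le C_{|I|}\,U. \tag{11}$$

Users with $\mu c_i\ge1$ contribute non-positive terms, so we may assume that $I$ contains none. Then $a_i=1-\mu n_i>0$ on $I$.

Apply Proposition 4.1 to the matrix $\big(B_{ij}/(a_ia_j)\big)_{i,j\in I}$, whose asymmetry is at most $\kappa$, and to the vector $(a_ix_i)_{i\in I}$. After the substitution $u_i\to a_iu_i$, the maximum in that proposition is at most $U$ by (10). Since $\sum_{j\in I}B_{ij}x_j\le c_i-n_i$, we obtain

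$$\sum_{i\in I}\frac{a_i^2x_i}{c_i-n_i}\le C_{|I|}\,U .$$

With $\eta_i=n_i/c_i\in(0,1)$, each term satisfies

$$\frac{a_i^2x_i}{c_i-n_i}=\frac{y_ia_i^2}{1-\eta_i}\ge y_i\big(2a_i-(1-\eta_i)\big)=y_i\big(1+\eta_i(1-2\mu c_i)\big)\ge y_i\min\{1,\,2-2\mu c_i\}. \tag{12}$$

This proves (11).

*Step 3.* Let $E$ be the set of active users with $\mu c_i>1/2$.

If $|E|\le1$, choose an active user $k$ with $E\subseteq\{k\}$. Applying (11) to the other active users gives $R^*-y_k\le C_{N-1}U$. Together with (9), this is the required bound.

If $|E|\ge2$, put $Y=\sum_{i\in E}y_i$. Applying (11) to the active users outside $E$ gives

$$R^*-Y\le C_{N-2}U .$$

Applying (11) to all active users, and using $\mu\sum_{i\in E}y_ic_i\le\mu Q=U$, gives

$$R^*+Y-2U\le C_NU .$$

Add these inequalities. By concavity, $C_{N-2}+C_N\le2C_{N-1}$, so $R^*\le(1+C_{N-1})U$. ∎

*Proof of (b):* First let $1<\kappa<\infty$. Put $m=N-1$ and $Q=1$. For $i,j\le m$, set

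$$n_i=\varepsilon^2,\qquad B_{ij}=1\ \ (j\le i),\qquad B_{ij}=1/\kappa\ \ (j>i).$$

User $N$ is coupled to nobody and has $n_N=1$ and $B_{NN}=\varepsilon$.

Consider any feasible uniform equilibrium on any set. If $\mu\le1$, its revenue is at most 1. If $\mu>1$, user $N$ is inactive. The active user $k$ with the largest index, if there is one, then has $1/\mu=c_k\ge\mathbf 1^T\mathbf x$. The revenue is again at most 1.

For Problem 3.1, take $x_N=1-\varepsilon$ and

$$x_i=\varepsilon\,\frac{\kappa^{i/m}-\kappa^{(i-1)/m}}{\kappa-1}\qquad(i\le m).$$

Then $\mathbf 1^T\mathbf x=1$ and $(\mathbf B\mathbf x)_i=\varepsilon\kappa^{i/m-1}$ for $i\le m$. As $\varepsilon\to0$, each of the first $m$ payments tends to $(1-\kappa^{-1/m})/(1-\kappa^{-1})$, and the last tends to 1. Hence $R(\mathbf x)\to1+C_m(\kappa)$.

For $\kappa=1$, use the same network with $x_i=\varepsilon/m$ for $i\le m$. For $\kappa=\infty$, use a sufficiently large finite asymmetry. ∎

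### C. Proof of Theorem 4.2

In the proofs of (a) and (b), $\mathbf x$ solves Problem 3.2, and $J_i,\gamma_i$ are evaluated at $\mathbf x$. Put $\rho_i=\frac12\ln(1+\gamma_i)$.

*Proof of (a):* Let $U>0$ be the largest value of $H$ over $\mathbf A$-certificates, and admit the support of a maximizer. By Lemma 4.1, it suffices to show that $W^*\le(2+2C(\kappa))U$. We may assume $\kappa>1$, since the case $\kappa=1$ follows by letting $\kappa\downarrow1$. Put $\mu=U/Q$.

Define a function $\psi$ on $[0,\infty)$ by

$$\psi(\beta)=\rho+\tfrac12(1-e^{-2\rho}),\qquad\text{where }\beta=e^\rho-e^{-\rho},\ \rho\ge0 .$$

Then $\psi(0)=0$ and $\psi'(\beta)=e^{-\rho}\in(0,1]$, so $\psi$ is concave. Moreover,

$$\psi(\beta)-\tfrac12\beta\psi'(\beta)=\rho\le\ln(1+\beta). \tag{13}$$

For $\mathbf u\succeq\mathbf 0$, let

$$\Pi(\mathbf u)=\sum_i\lambda_i\psi(u_i/\lambda_i)-2\mu\,\mathbf n^T\mathbf u-\tfrac12\mathbf u^T\widehat{\mathbf A}\mathbf u .$$

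*Step 1.* We show that $\Pi\le U$. A maximizer $\mathbf u$ exists because $\psi$ grows logarithmically, and we may assume it is non-zero. On its support,

$$(\widehat{\mathbf A}\mathbf u)_j=\psi'(u_j/\lambda_j)-2\mu n_j\le1 .$$

Substituting this equality into $\Pi$ and using (13) gives $\Pi(\mathbf u)\le H(\mathbf u)-\mu\,\mathbf n^T\mathbf u$. Put $\nu=\mathbf n^T\mathbf u/Q$. By the concavity of $H$ and by (4),

$$H(\mathbf u)\le(1+\nu)\,H\big(\mathbf u/(1+\nu)\big)\le(1+\nu)U=U+\mu\,\mathbf n^T\mathbf u .$$

Hence $\Pi\le U$.

*Step 2.* Let $I$ be the set of active users with $\mu J_i\le\frac12$. For $i\in I$, put

$$s_i=e^{-\rho_i},\qquad\beta_i=\gamma_is_i=e^{\rho_i}-e^{-\rho_i},\qquad w_i=\lambda_i\beta_i .$$

Apply Lemma 4.2 to $\mathbf A$ restricted to $I$, and extend $\mathbf u(\theta)$ by zeros. Since $0<\varphi\le1$, concavity gives $\psi(\beta\varphi)\ge\varphi\,\psi(\beta)$. Averaging $\Pi(\mathbf u(\theta))\le U$ over $\theta$, and using $L/\delta=C(\kappa)$, we get

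$$C(\kappa)\,U\ge\sum_{i\in I}\Big[\lambda_i\psi(\beta_i)-2\mu n_iw_i-\frac{w_i^2(J_i-n_i)}{2x_i}\Big].$$

We have $x_i=\lambda_i\gamma_iJ_i$ and $\psi(\beta_i)=\rho_i+\gamma_is_i^2/2$. The bracket therefore equals

$$\lambda_i\rho_i+\frac{n_i}{J_i}\,\lambda_i\gamma_i\Big(\frac{s_i^2}2-2\mu J_is_i\Big).$$

For $i\in I$ we have $s_i^2/2-2\mu J_is_i\ge-2(\mu J_i)^2\ge-\mu J_i$. Since $n_i\le J_i$, the bracket is at least $\lambda_i\rho_i-\mu x_i$.

For $i\notin I$ we have $\lambda_i\rho_i-\mu x_i\le\lambda_i\gamma_i(\frac12-\mu J_i)\le0$. Consequently,

$$C(\kappa)\,U\ge\sum_{i=1}^N(\lambda_i\rho_i-\mu x_i)\ge\tfrac12W^*-U .$$

This is the required bound. ∎

*Proof of (b):* Admit $S=\{i:\gamma_i\ge1\}$. Users outside $S$ have $\rho_i<1$. In particular, if $S$ is empty, the claimed bound is negative and any set will do.

Let $(\mu,\mathbf z)$ be a clearing equilibrium on $S$. By (2), $\mu z_j\le\lambda_j$. Put $u_i=\lambda_i\sqrt{\gamma_i/\kappa}$ on $S$ and $u_i=0$ elsewhere. Then $n_iu_i\le\lambda_i\gamma_iJ_i=x_i$, so $\mathbf n^T\mathbf u\le Q$. Inequality (5) gives

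$$W(\mathbf z)\ge H(\mathbf u)-\sum_{i,j\in S}u_iA_{ij}\lambda_j .$$

We have $A_{ij}\le\sqrt\kappa\,\sqrt{A_{ij}x_j/x_i}\,\sqrt{A_{ji}x_i/x_j}$ and $(\mathbf A\mathbf x)_i/x_i\le1/(\lambda_i\gamma_i)$. By the Cauchy–Schwarz inequality, the double sum is at most

$$\sqrt\kappa\,\Big(\sum_{i\in S}\frac{u_i^2}{\lambda_i\gamma_i}\Big)^{1/2}\Big(\sum_{j\in S}\frac{\lambda_j}{\gamma_j}\Big)^{1/2}\le\sum_{i\in S}\lambda_i .$$

Also, $\ln(1+\sqrt{\gamma_i/\kappa})\ge\rho_i-\frac12\ln\kappa$. Hence $W(\mathbf z)\ge\sum_{i\in S}\lambda_i(\rho_i-1-\frac12\ln\kappa)$. The corresponding terms outside $S$ are negative, so the sum may be extended to all users. ∎

*Proof of (c):* We use two families of networks.

*First family.* Fix an integer $q\ge1$. For each level $\ell=1,\ldots,q$, take $2^q$ users with weight $\lambda_i=2^{-\ell-q}$ and exponent $d_i=2^\ell$. For a large number $Z$, set

$$A_{ij}=Z^{-d_i-d_j}\ \ (i\ne j),\qquad n_i=Z^{-d_i},\qquad Q=\sum_iZ^{d_i}.$$

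This network is symmetric, and $\sum_i\lambda_i<1$. The implied constants below depend only on $q$. The allocation $x_i=Z^{d_i}$ has $\gamma_i=Z^{2d_i}/(\lambda_iN)$, so $W^*\ge2q\ln Z-O(1)$.

Consider any feasible uniform equilibrium. Users with SINR below 1 contribute $O(1)$ to $W$. Among the others, if there are any, let $j$ have the lowest level. Its payment is $\mu x_j=\lambda_j\gamma_j/(1+\gamma_j)\ge\lambda_j/2$. Every other active user therefore has

$$1+\gamma_i=\frac1{\mu J_i}\le\frac2{\lambda_jA_{ij}}=O(Z^{d_i+d_j}).$$

User $j$ itself has $\gamma_j\le Q/(\lambda_jn_j)=O(Z^{2^{q+1}})$, so it contributes at most $\ln Z+O(1)$. Since $\sum_{i:\,d_i\ge d_j}\lambda_i(d_i+d_j)\le q+2$, we get $W\le(q+3)\ln Z+O(1)$. Letting $Z\to\infty$ and then $q\to\infty$ proves both claims about the factor 2.

*Second family.* Let $Q=1$, $n_i=\varepsilon$ and $\lambda_i=\lambda<1$. Set $A_{ij}=1$ for $j<i$ and $A_{ij}=1/\kappa$ for $j>i$. As $N\to\infty$, the weighted sum-rate of the allocation $x_i=1/N$ tends to

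$$\int_0^1\frac{dt}{\varepsilon+t+(1-t)/\kappa}.$$

This integral tends to $C(\kappa)$ as $\varepsilon\to0$.

In any feasible uniform equilibrium, renumber the active users $1,2,\ldots$ in their original order. Put $y_i=\mu x_i$, $Y_0=0$ and $Y_i=y_1+\cdots+y_i$. The equality $c_i=c_{i+1}$ reads

$$x_{i+1}(1/\lambda-1/\kappa)=x_i(1/\lambda-1),$$

so $y_{i+1}\le y_i$. Since $y_i=\lambda(1-\mu J_i)$, user $i$ contributes $y_if(\mu J_i)$ to $W$, where $f(s)=-\ln s/(1-s)$ is decreasing on $(0,1)$.

We have $Y_{i-1}\le\mu J_i<1$. For $i\ge2$ the contribution is therefore at most

$$y_{i-1}f(Y_{i-1})\le\int_{Y_{i-2}}^{Y_{i-1}}f(s)\,ds .$$

As $\int_0^1f=\pi^2/6$, it follows that $W\le\pi^2/6+\lambda\ln(1+1/(\lambda\varepsilon))$. Choosing $\varepsilon$ small, then $\lambda$ small, then $N$ large proves the bound $6C(\kappa)/\pi^2$. ∎

### D. Proof of Theorem 4.3

A bar denotes an average over $k=0,\ldots,T-1$. Note that $\bar{\mathbf x}\in\Delta_S$.

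Let $\mathbf u$ be the optimal $\mathbf B$-certificate of Part B. For $i\in S$, add the inequalities $x_i^{k+1}\ge x_i^k+\epsilon(1/c_i(\mathbf x^k)-\mu_k)$ over $k$. Since $c_i$ is affine, Jensen's inequality gives

$$\frac1{c_i(\bar{\mathbf x})}\le\frac1T\sum_k\frac1{c_i(\mathbf x^k)}\le\bar\mu+\frac Q{\epsilon T}.$$

Applying (3) at $\bar{\mathbf x}$ gives $\mathbf 1^T\mathbf u\le\bar\mu Q+Q^2/(\epsilon T)$. This is the first claim.

Now let $\mathbf u$ be the optimal $\mathbf A$-certificate of Part C. We use the regret argument of Zinkevich [12]. Define the concave functions

$$f_k(\mathbf z)=\sum_{i\in S}\lambda_i\ln\Big(1+\frac{z_i}{\lambda_iJ_i(\mathbf x^k)}\Big).$$

Then $f_k(\mathbf x^k)=W(\mathbf x^k)$. The gradient of $f_k$ at $\mathbf x^k$ has entries $1/c_i(\mathbf x^k)$ for $i\in S$, so its norm is at most $D$. The point $\mathbf x^{k+1}$ is the Euclidean projection of $\mathbf x^k+\epsilon\nabla f_k(\mathbf x^k)$ onto $\Delta_S$. Hence, for every $\mathbf z\in\Delta_S$,

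$$\|\mathbf x^{k+1}-\mathbf z\|^2\le\|\mathbf x^k-\mathbf z\|^2-2\epsilon\big(f_k(\mathbf z)-W(\mathbf x^k)\big)+\epsilon^2D^2 .$$

Adding over $k$ and using $\|\mathbf x^0-\mathbf z\|^2\le2Q^2$, we obtain

$$\frac1T\sum_kW(\mathbf x^k)\ge\frac1T\sum_kf_k(\mathbf z)-\frac{Q^2}{\epsilon T}-\frac{\epsilon D^2}2 .$$

By (3), we can choose $\mathbf z\in\Delta_S$ with $z_i\ge u_iJ_i(\bar{\mathbf x})$ for all $i$. The function $J\mapsto\ln(1+z/(\lambda J))$ is convex, so the average of $f_k(\mathbf z)$ is at least $H(\mathbf u)$. This is the second claim. ∎

### E. Proof of Theorem 5.1

*Proof of (a):* In a sparse network, the demand of user $i$ is $\lambda_i(1/\mu-n_i)^+$. Admitting more users therefore cannot lower the clearing price, and Theorem 4.1(a) gives $R^{\rm u}\ge R^*/2$. For $N=2$, the example in Part B is sparse and shows that this bound is tight. ∎

*Proof of (b):* We use the quadratic potential of games with symmetric linear best responses [13]. Let $\mathbf z^*$ minimize

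$$\Phi(\mathbf z)=2\,\mathbf n^T\mathbf z+\mathbf z^T\mathbf B\mathbf z$$

over $\mathbf z\succeq\mathbf 0$ with $\mathbf 1^T\mathbf z=Q$. Since $\nabla\Phi=2\mathbf c$, the first-order conditions make $\mathbf z^*$ a clearing equilibrium on the set of all users. Its price $\mu^*$ satisfies $Q/\mu^*=\sum_iz_i^*c_i(\mathbf z^*)\le\Phi(\mathbf z^*)$. Thus $R^{\rm u}\ge Q^2/\Phi(\mathbf z^*)$.

Let $\mathbf x$ solve Problem 3.1, and write $c_i=c_i(\mathbf x)$ and $y_i=x_i/c_i$. For the active users put $z_i=x_i(t-n_i)^+/(c_i-n_i)$, and put $z_i=0$ for the others. Choose $t>0$ so that $\mathbf 1^T\mathbf z=Q$. Applying (8) on the active users gives

$$\Phi(\mathbf z)\le\sum_i\big(2n_iz_i+z_i(t-n_i)\big)=2tQ-\sum_{i:\,x_i>0}\frac{x_i\big((t-n_i)^+\big)^2}{c_i-n_i}.$$

Each term of the last sum is at least $t^2y_i(1-c_i/t)$. This is trivial when $c_i\ge t$, and otherwise follows from the algebraic inequality (12) with $\mu=1/t$. Therefore

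$$\Phi(\mathbf z^*)\le3tQ-t^2R^*\le\frac{9Q^2}{4R^*},$$

and so $R^{\rm u}\ge\frac49R^*$.

For tightness, take $Q=1$ and

$$\mathbf B=\begin{pmatrix}2&0&3/2\\0&\varepsilon&1/2\\3/2&1/2&3/2\end{pmatrix},\qquad\mathbf n=\begin{pmatrix}2\varepsilon^2\\1+2\varepsilon^2\\\varepsilon^2\end{pmatrix}.$$

Whenever $\mathbf x\succeq\mathbf 0$ and $\mathbf 1^T\mathbf x\le1$,

$$c_1-c_3=\varepsilon^2+\tfrac12(x_1-x_2),\qquad c_2-c_3\ge\varepsilon^2+\tfrac12(x_2-x_1).$$

At a feasible uniform equilibrium on all users, the active users have the smallest $c_i$. So $x_1>0$ forces $x_2>x_1$, and $x_2>0$ forces $x_1>x_2$. Hence $x_1=x_2=0$ and $R^{\rm u}\le2/3$. On the other hand, $R(\varepsilon,1-\varepsilon,0)\to3/2$ as $\varepsilon\to0$. ∎

*Proof of (c):* The construction imitates the unraveling in the traveler's dilemma [14]. Fix $1<b<\kappa$. Let $Q=1$, $n_i=\varepsilon$, and

$$B_{ij}=b^{-j}\ \ (j\le i),\qquad B_{ij}=b^{-i}/\kappa\ \ (j>i).$$

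The asymmetry is $\kappa$, and $\lambda_i=b^i$. Suppose that the largest active index in a uniform equilibrium on all users is $k\ge2$. Then

$$c_k-c_{k-1}=\big(b^{-k}-b^{-(k-1)}/\kappa\big)x_k>0 .$$

This contradicts $c_{k-1}\ge1/\mu=c_k$. So only user 1 can be active, and the unique equilibrium at price $\mu$ has $x_1=b(1/\mu-\varepsilon)^+$. It follows that

$$R^{\rm u}\le b,\qquad W^{\rm u}\le b\ln\Big(1+\frac1{b\varepsilon}\Big).$$

Giving the whole margin to user $N$ shows that

$$R^*\ge\frac1{\varepsilon+b^{-N}},\qquad W^*\ge b^N\ln\Big(1+\frac1{b^N\varepsilon}\Big).$$

Letting $\varepsilon\to0$ and then $b\uparrow\kappa$ completes the proof. ∎
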